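# Optimal condition number dependence for scaled underdamped Langevin MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**. Zajic showed that a friction matrix improves the dependence of underdamped Langevin MCMC on the condition number $\kappa$ when the Hessian is nearly constant. We ask what scaling can achieve without that assumption, allowing any friction matrix and any number of auxiliary velocities. In dimension $d$, every scaling needs order $\sqrt{\kappa d}\,\varepsilon^{-1}\log(1/\varepsilon)$ steps to reach total variation error $\varepsilon$. When $\varepsilon\log(1/\varepsilon)\le\kappa^{-2}$, one explicit scaling attains this bound from a warm start on all smooth strongly log-concave densities. A non-Gaussian example shows that the factor $\sqrt\kappa$ is also needed in Wasserstein distance.

## 1. Introduction

Underdamped Langevin MCMC samples a density by simulating a particle subject to friction and noise. In its simplest form the gradient is frozen during each step and the remaining linear equation is solved exactly. Up to logarithms, the known step counts have the form $\kappa^a\sqrt d/\varepsilon$. In Wasserstein distance, $a=2$ was obtained in [2] and $a=3/2$ in [3]. The exponent $a=1$ is known in total variation from a warm start [4], and in Wasserstein distance in the overdamped limit [5].

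Zajic [1] replaced the scalar friction by a matrix and obtained $a=1$ when the Hessian oscillates little. A matrix offers far more freedom than a scalar. It can couple directions, and it can act on extra velocities that feel no force. It is therefore natural to ask how small $a$ can be made when the Hessian is unrestricted.

We show that the answer is $1/2$. Our lower bound in total variation holds for every friction matrix of every size. For small $\varepsilon$ and warm starts, we match it up to a universal constant, including the logarithm. We also prove a lower bound with $a=1/2$ in the Wasserstein metric of [1].

The lower bounds rest on an exact identity: on a Gaussian density, the excess covariance equals the sum of the squared responses to past gradients. The identity also gives the exact limit of what time-varying frictions achieve when the Hessian is known.

Section 2 describes the algorithm and the identity. Section 3 states and proves the theorems, with the supporting lemmas at its end.

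Several earlier works are close to ours. The lower bounds we know for this integrator concern scalar friction and Gaussian densities; see [6, Proposition A.1] and the analysis in [7]. Chebyshev polynomials are a standard source of factors $\sqrt\kappa$, and appear in sampling lower bounds in [9]. The idea of transferring an error in stiff coordinates to a weakly confined one is used for Heun's method in [8].

Our construction is a colored-noise thermostat in the spirit of [10]. It is also a finite-friction version of the dynamics of [11], whose frozen-gradient discretization is studied in [12]. Its analysis adapts the hypocoercivity method of [13, 14] and the error expansion of [15]. Other integrators [8] and Metropolis corrections [16] can be faster, and our lower bounds do not apply to them.

## 2. Background and Algorithm

Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^d)$ with

$$mI\preceq\nabla^2f\preceq LI .$$

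Write $\kappa=L/m$, let $x^*$ be the minimizer of $f$, and let $\pi\propto e^{-f}$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|_F$ is the Frobenius norm.

We first recall the result of [1]. Set

$$\Theta=\min_y\max_x\frac{\|\nabla^2f(x)-\nabla^2f(y)\|}{\lambda_{\min}(\nabla^2f(y))},$$

with minimizer $\hat y$. Suppose $\Theta<1/2$ and $|x^0-x^*|\le\mathcal D$. A friction proportional to $\nabla^2f(\hat y)$ then gives $W_2$ error at most $\varepsilon$ at all steps beyond

$$\tilde O\big(\kappa(1-2\Theta)^{-2}\varepsilon^{-1}\sqrt{d/m+\mathcal D^2}\big).$$

A *scaling* consists of an integer $D\ge d$, a symmetric positive definite $D\times D$ matrix $A$, and numbers $u,\delta>0$. Let $\Pi:\mathbb R^D\to\mathbb R^d$ retain the first $d$ coordinates, and let $\underline t$ be the largest multiple of $\delta$ not exceeding $t$. We consider

$$dx_t=\Pi v_t\,dt,\qquad dv_t=-Av_t\,dt-u\Pi^T\nabla f(x_{\underline t})\,dt+\sqrt{2uA}\,dB_t. \tag{1}$$

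For $D=d$ this is the scheme of [1]. For $D>d$ it is the same scheme applied to $f$ as a function of $D$ variables.

With $z^k=(x^k,v^k)=(x_{k\delta},v_{k\delta})$, solving (1) gives the following.

**Algorithm**:

Inputs: A scaling, a number of steps $n$, an initial position $x^0$, and the oracle $\nabla f$.

Draw $v^0\sim N(0,uI)$ independently of $x^0$. For $k=0,\dots,n-1$, sample

$$z^{k+1}\sim N\big(Fz^k-R\nabla f(x^k),\,\Gamma\big).$$

Here $F$ and $\Gamma$ are the transition matrix and noise covariance of one step with $f=0$, and

$$R=\begin{pmatrix}S(\delta)\\ u\int_0^\delta e^{-As}\Pi^Tds\end{pmatrix},\qquad S(t)=u\int_0^t\!\!\int_0^s\Pi e^{-Ar}\Pi^T\,dr\,ds .$$

We measure the error of the law $\pi^{(n)}$ of $x^n$. A start is *warm* if $\|d\pi^{(0)}/d\pi\|_{L^8(\pi)}\le2$. Such a start can be computed with $\tilde O(\kappa^{3/2}\sqrt d)$ gradients [17, Theorem 1.1].

For a quadratic $f(x)=\frac12x^THx$, let $Jx=(x,0)$, $M=F-RHJ^T$ and $y^k=H^{1/2}x^k$. Define

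$$a_k=H^{1/2}J^TM^{k-1}RH^{1/2},\qquad P_n=I-\sum_{k=1}^na_k,\qquad E_n=\sum_{k=1}^na_ka_k^T .$$

Lemma 1 shows that, conditionally on $y^0$,

$$y^n\sim N\big(P_ny^0,\ I+E_n-P_nP_n^T\big). \tag{2}$$

The Cauchy–Schwarz inequality gives

$$E_n\succeq\frac{(I-P_n)(I-P_n)^T}{n},\qquad E_n+P_nP_n^T\succeq\frac{I}{n+1}. \tag{3}$$

## 3. Theorem Statements and Proofs

In the first two theorems the scaling may depend arbitrarily on $m,L,d,\varepsilon$.

**Theorem 1.** Let $\kappa\ge2$ and $0<\varepsilon<1/100$. Suppose a scaling gives $\mathrm{TV}(\pi^{(n)},\pi)\le\varepsilon$ for every quadratic $f\in\mathcal F$ and every warm start. Then

$$n\ge c\,\frac{\sqrt{\kappa d}}{\varepsilon}\log\frac1\varepsilon .$$

**Theorem 2.** There is a universal $c_*>0$ with the following property. Let $\kappa\ge4$, $\mathcal D=3\sqrt{d/m}$ and

$$\sqrt{\log(\kappa d)/m}\le\varepsilon\le c_*\sqrt{d/L}.$$

Suppose a scaling gives $W_2(\pi^{(k)},\pi)\le\varepsilon$ for all $k\ge n$, all $f\in\mathcal F$, and all points $x^0$ with $|x^0-x^*|\le\mathcal D$. Then

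$$n\ge c_*\frac{\sqrt\kappa}{\varepsilon}\sqrt{\frac dm}.$$

**Theorem 3.** Let $0<\varepsilon\le1/2$ and $\varepsilon\log(1/\varepsilon)\le\kappa^{-2}$. Let $A_0$ be the symmetric $2\times2$ matrix with eigenvalue $\kappa^{-1/2}$ on $(1,\sqrt\kappa)$ and eigenvalue $\kappa$ on $(\sqrt\kappa,-1)$. For suitable universal $c_0,C_0$, take

$$D=2d,\quad A=A_0\otimes I_d,\quad u=\frac{1+\kappa}{L},\quad \delta=\frac{c_0\varepsilon}{\sqrt d},\quad n=2\Big\lceil\frac{C_0\sqrt\kappa\log(1/\varepsilon)}{\delta}\Big\rceil .$$

Then $\chi^2(\pi^{(n)}\|\pi)\le\varepsilon^2$ for every $f\in\mathcal F$ and every warm start. In particular $\mathrm{TV}\le\varepsilon$, and $W_2\le\varepsilon\sqrt{2/m}$ by Talagrand's inequality.

The last theorem concerns the most favorable case of [1], namely $\Theta=0$.

**Theorem 4.** Let $f(x)=\frac12x^THx$ and $n\geq 1$. Allow the scaling to depend on $H$, and allow $A$ and $\delta$ to follow any deterministic schedule. Then

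$$\lim_{\mathcal D\to\infty}\ \inf_{\text{schedules}}\ \sup_{|x^0|\le\mathcal D}W_2(\pi^{(n)},\pi)=\Big(\sqrt{1+1/n}-1\Big)\sqrt{\operatorname{tr}H^{-1}} .$$

**Remark:** Theorem 1 persists for guarantees over $\mathcal F$ if the scaling may also depend on $\Theta$ and $\nabla^2f(\hat y)$, as in [1]. Write a quadratic as a sum of one-dimensional functions in its eigenbasis. On a short interval, modify each second derivative so that it takes every value in $[m,L]$. All the resulting potentials have

$$\Theta=\frac{\kappa-1}{\kappa+1},\qquad \nabla^2f(\hat y)=\frac{L+m}{2}I,$$

so they receive the same scaling. Shrinking the intervals recovers the guarantee for the Gaussian targets and starts used below.

**Proof of Theorem 1:** First take $H=LI$ and start from $\pi$. Throughout this proof, $M$ and $a_k$ refer to this target. By (2), $y^n\sim N(0,I+E_n)$. By [18, Theorem 1.1],

$$\mathrm{TV}\big(N(0,I+E_n),N(0,I)\big)\ge\tfrac1{100}\min(1,\|E_n\|_F).$$

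Hence $\|E_n\|_F\le100\varepsilon$. Let $\xi$ be a unit eigenvector for the least eigenvalue of $E_n$, and put $\alpha_k=\xi^Ta_k\xi$. Then

$$\sum_{k=1}^n\alpha_k^2\le\xi^TE_n\xi\le\eta:=\frac{100\varepsilon}{\sqrt d}. \tag{4}$$

Now soften the target in the direction $\xi$. The Hessian $L(I-\theta\xi\xi^T)$ is admissible for $0\le\theta\le1-1/\kappa$, and its transition matrix is

$$M_\theta=M+\theta LR\xi\xi^TJ^T .$$

Put $r_k(\theta)=\xi^TJ^TM_\theta^kJ\xi$ and $\lambda=L(1-\theta)$.

Start from this target translated by $\xi/(3\sqrt\lambda)$. The start is warm, since its $L^8$ norm is $e^{7/18}$. The variable $\sqrt\lambda\,\xi^Tx^n$ is Gaussian with median $r_n(\theta)/3$, whereas under the target it is standard normal. Comparing the probabilities of the half-line ending at this median gives

$$|r_n(\theta)|\le8\varepsilon,\qquad 0\le\theta\le1-1/\kappa. \tag{5}$$

We next show that $r_n$ is close to a polynomial of low degree. The expansion $M_\theta^k=M^k+\sum_{i=1}^kM^{i-1}(M_\theta-M)M_\theta^{k-i}$ gives

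$$r_k=1-\sum_{i=1}^k\alpha_i+\theta\sum_{i=1}^k\alpha_ir_{k-i}.$$

Iterating,

$$r_n(\theta)=\sum_{j\ge0}(s_j-s_{j+1})\theta^j,\qquad s_0=1,\quad s_j=\sum_{\substack{k_1,\dots,k_j\ge1\\k_1+\dots+k_j\le n}}\alpha_{k_1}\cdots\alpha_{k_j}.$$

In particular $r_n(1)=1$. The sum defining $s_j$ has $\binom nj$ terms, so (4) and Cauchy–Schwarz give

$$|s_j|\le(en\eta/j)^{j/2}.$$

Let $l=\lfloor\frac16\sqrt\kappa\log(1/\varepsilon)\rfloor$ and suppose $n\eta\le e^{-9}(l+1)$. Then $|s_j|\le e^{-4j}$ for $j>l$. Truncating $r_n$ at degree $l$ therefore changes it on $[0,1]$ by at most $\tau=0.04e^{-4l}$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $l$ bounded by one on $[0,1-1/\kappa]$ has absolute value at $1$ at most

$$\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^l\le e^{3l/\sqrt\kappa}.$$

With (5), this yields

$$1\le\tau+(8\varepsilon+\tau)e^{3l/\sqrt\kappa}\le0.08+8\sqrt\varepsilon<1,$$

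a contradiction. Thus $n\eta>e^{-9}(l+1)$, which proves the theorem. ∎

**Remark:** The same bound holds for the initialization $v^0=0$ of [1], if accuracy is required at all steps $k\ge n$ from all points with $|x^0-x^*|\le m^{-1/2}$. Indeed, $\Gamma\succ0$ and $\operatorname{Cov}(x^k)=\sum_{i<k}J^TM^i\Gamma(M^i)^TJ$ is bounded, so $J^TM^k\to0$. The initial law is therefore forgotten, and $y^k$ converges in law to $N(0,I+E_\infty)$. This gives (4). The start $x^0=\xi/(3\sqrt\lambda)$ gives (5).

**Proof of Theorem 2:** We show that a scaling which converges too quickly keeps its iterates outside the shell carrying a Gaussian target. We then alter the target on that shell without affecting the algorithm. For small $c_*$, the range of $\varepsilon$ forces $d\ge6$.

*Step 1: generating functions.* Let $f(x)=\frac12x^THx$ belong to $\mathcal F$. For $k\ge n$, accuracy of the mean gives

$$\|P_k\|\le\sqrt\kappa\,\varepsilon/\mathcal D\le1/3 .$$

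In particular $n\ge1$. Starting at $x^0=0$ gives $\mathbb E|y^k|^2\le(\sqrt d+\sqrt L\varepsilon)^2\le4d$. By (2), $d+\operatorname{tr}E_k\le5d$ for $k\ge n$, and hence for all $k$ by monotonicity. Since $P_kP_k^T\preceq I+E_k$,

$$\|P_k\|_F\le3\sqrt d\qquad\text{for all }k. \tag{6}$$

For an integer $K\ge1$, let $\omega=K/(K+1)$ and

$$G_K=(1-\omega)\sum_{k\ge0}\omega^kS(k\delta).$$

The scheme is exact for a constant force, so $J^TF^{k-1}R=S(k\delta)-S((k-1)\delta)$. Substitute

$$M^{k-1}=F^{k-1}-\sum_{i=1}^{k-1}F^{i-1}RHJ^TM^{k-1-i}$$

in the definition of $a_k$ and sum against $\omega^k$. The series converge by (6), and

$$\big(I+H^{1/2}G_KH^{1/2}\big)^{-1}=I-\sum_{k\ge1}\omega^ka_k=(1-\omega)\sum_{k\ge0}\omega^kP_k. \tag{7}$$

In the semidefinite order, $S(t)$ increases and $S(t)/t^2$ decreases. The geometric weights $(1-\omega)\omega^k$ give mass at least $1/3$ to $k\ge K$ and have second moment at most $3K^2$. Thus $\frac13S(K\delta)\preceq G_K\preceq4S(K\delta)$, and

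$$G_K\succeq\frac{K^2}{12N^2}G_N\qquad\text{for }K\le N. \tag{8}$$

*Step 2: fast convergence forces a large response.* Take $H=mI$ and $N=18n$. Splitting the last sum in (7) at $k=n$ gives

$$\|(I+mG_N)^{-1}\|_F\le\big(\tfrac3{18}+\tfrac13\big)\sqrt d=\tfrac12\sqrt d .$$

Hence $mG_N$ has at least $d/2$ eigenvalues of size at least $1/3$. Fix $K=\lceil N/\sqrt\kappa\rceil$. By (8), $LG_K$ has at least $d/2$ eigenvalues of size at least $1/36$.

*Step 3: the iterates avoid the shell.* Now take

$$H=\operatorname{diag}(2m,L/2,\dots,L/2).$$

By interlacing and (7), $\sum_{k\ge1}\omega^ka_k$ has at least $d/2-1\ge d/3$ eigenvalues of size at least $1/73$.

Summation by parts and (6) bound the Frobenius norm of $\sum_{k>12K}\omega^ka_k$ by $6\cdot2^{-12}\sqrt d$. This tail has at most $d/12$ singular values above $1/150$. By Weyl's inequality, $\tilde a=\sum_{k\le12K}\omega^ka_k$ has at least $d/4$ singular values of size at least $1/150$. Moreover,

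$$E_k\succeq\frac{\tilde a\tilde a^T}{12K}\qquad\text{for }k\ge12K .$$

Draw $y^0\sim N(0,2I)$. By (2), $y^k\sim N(0,I+E_k+P_kP_k^T)$. Use (3) for $k<12K$ and the last display otherwise. At every step, the covariance dominates $I$ and has at least $d/4$ eigenvalues of size at least $1+c/K$.

For independent standard normals $g_i$ and weights $\sigma_i\ge0$, [19, Lemma 1] states

$$\mathbb P\Big(\sum_i\sigma_i(g_i^2-1)\le-2|\sigma|\sqrt t\Big)\le e^{-t}.$$

Apply this after lowering each covariance eigenvalue to $1$ or $1+c/K$. For a universal $c_1\le1/4$ and $\Delta=c_1\sqrt d/K$, we obtain

$$\mathbb P\big(|y^k|\le\sqrt d+2\Delta\big)\le e^{-\Delta^2}\qquad\text{for all }k.$$

Suppose the theorem fails. Then $n\le\kappa d$ and $K\le19c_*\sqrt{d/m}/\varepsilon$, so

$$\Delta\ge\frac{c_1}{19c_*}\sqrt m\,\varepsilon\ge\frac{c_1}{19c_*}\sqrt{\log(\kappa d)}. \tag{9}$$

For small $c_*$ we have $ne^{-\Delta^2}\le1/20$. Also $\mathbb P(|x^0|>\mathcal D)\le1/9$ by Markov's inequality. We can therefore fix a point $x^0$ with $|x^0|\le\mathcal D$ from which, with probability at least $0.9$,

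$$|y^k|>\sqrt d+2\Delta\qquad\text{for all }k<n. \tag{10}$$

*Step 4: changing the target.* Fix a smooth even $\zeta:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. With $y=H^{1/2}x$, set

$$\psi(y)=\Delta y_1\,\zeta\Big(\frac{y_1}{\Delta}\Big)\zeta\Big(\frac{|y|-\sqrt d}{\Delta}\Big),\qquad f_\pm(x)=\tfrac12|y|^2\mp\beta\psi(y).$$

Since $|y|\ge\Delta$ on the support of $\psi$, we have $\|\nabla^2\psi\|\le C$. For a small universal $\beta\le1/2$, it follows that $H/2\preceq\nabla^2f_\pm\preceq3H/2$. Thus $f_\pm\in\mathcal F$, and both have minimizer zero.

Let $\pi_\pm\propto e^{-f_\pm}$. On $\{y_1\le\beta\Delta/4\}$ we have $e^{\beta\psi}\le e^{\beta^2\Delta^2/4}$. For large $\Delta$, the law $N(\beta\Delta e_1,I)$ gives mass at least $1/2$ to the set where both cutoffs equal one. Hence the standard Gaussian mean of $e^{\beta\psi}$ is at least $\frac12e^{\beta^2\Delta^2/2}$. By this and symmetry,

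$$\pi_\pm(\pm y_1\le\beta\Delta/4)\le2e^{-\beta^2\Delta^2/4}\le0.1 .$$

Choose the sign for which the Gaussian chain has $\pm y_1^n\le0$ with probability at least $1/2$. On the event (10), the chain for $f_\pm$ driven by the same noise is identical to it. So that chain has $\pm y_1^n\le0$ with probability at least $0.4$.

Any coupling with $\pi_\pm$ must therefore move $y_1=\sqrt{2m}\,x_1$ by $\beta\Delta/4$ with probability at least $0.3$. This gives $\varepsilon\ge c\Delta/\sqrt m$, contradicting (9) for small $c_*$. ∎

**Proof of Theorem 3:** Rescaling $x$ and $v$, we may take $L=1$. We may also assume that $f$ is smooth with bounded derivatives of every order at least two. Indeed, symmetric mollification preserves $\mathcal F$ and changes $f$ and $\nabla f$ by uniformly small amounts. The argument below allows warmness constant $3$, and $\chi^2$ is jointly lower semicontinuous.

Put $b=\sqrt\kappa$, $g=\nabla f$ and $H=\nabla^2f$. Split $v=(w,w')$ and define

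$$p=\frac{w+bw'}{1+b^2},\qquad q=\frac{bw-w'}{1+b^2},$$

so that $w=p+bq$. Without freezing the gradient, (1) becomes

$$\begin{aligned}dx&=w\,dt,\\ dp&=-g\,dt-b^{-1}p\,dt+\sqrt{2/b}\,dB,\\ dq&=-bg\,dt-b^2q\,dt+\sqrt2\,b\,dB'.\end{aligned} \tag{11}$$

This process preserves $\mu=\pi\otimes N(0,I_{2d})$. Let $\mathcal L$ be its generator and $\Phi_t$ its semigroup. From here on, expectations refer to the stationary process $z_t=(x_t,p_t,q_t)$.

Let $T=n\delta/2$ and

$$e_t=g(x_t)-g(x_{\underline t})=\int_{\underline t}^t(Hw)(z_s)\,ds.$$

Define

$$\mathcal M=\int_0^Te_t\cdot\Big(\sqrt{b/2}\,dB_t+\frac{dB'_t}{\sqrt2}\Big),\qquad \mathcal Z=e^{\mathcal M-\langle\mathcal M\rangle/2}.$$

We have $\langle\mathcal M\rangle\le b\delta^2\int_0^T|w_t|^2dt$ and $w_t\sim N(0,(1+b^2)I)$. Set

$$\sigma^2=b\delta^2(1+b^2)dT\le4C_0c_0^2\,\varepsilon^2\kappa^2\log(1/\varepsilon)\le4C_0c_0^2\,\varepsilon .$$

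Jensen's inequality in time gives $\mathbb E\exp(\langle\mathcal M\rangle/(4\sigma^2))\le\sqrt2$.

For $\sigma$ below a universal constant, Novikov's condition holds. By Girsanov's theorem, weighting by $\mathcal Z$ turns (11) into the algorithm on $[0,T]$. The same exponential bound gives $\|\mathcal Z\|_{16}\le C$ and, by the Burkholder–Davis–Gundy inequality, $\|\log\mathcal Z\|_{16}\le C\sigma$. Taylor's formula and Hölder's inequality now give

$$\|\mathcal Z-1\|_8\le C\sigma,\qquad \|\mathcal Z-1-\mathcal M\|_2\le C\sigma^2. \tag{12}$$

Let $\vartheta=2e^{-T/(22b)}$. By Lemma 2, $\Phi_T^*-\mu$ has norm at most $\vartheta$ on $L^2$. Its norm on $L^\infty$ is at most $2$, so by interpolation its norm on $L^4$ is at most $\sqrt{2\vartheta}$.

Let $\rho_0$ and $\rho_1$ be the densities of the algorithm with respect to $\mu$ at times $0$ and $T$. Since $\rho_1(z_T)=\mathbb E[\rho_0(z_0)\mathcal Z\mid z_T]$, warmness and (12) give

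$$\|\rho_1-1\|_4\le C(\sqrt\vartheta+\sigma).$$

Let $\phi=\phi(x)$ be a constant plus a smooth compactly supported function, with mean zero and unit norm in $L^2(\pi)$. Apply the change of measure to the second half of the run:

$$\int\phi\,d\pi^{(n)}=\mathbb E\Big[\Big((\rho_1(z_0)-1)+(\rho_1(z_0)-1)(\mathcal Z-1)+(\mathcal Z-1-\mathcal M)+\mathcal M\Big)\phi(x_T)\Big].$$

Lemma 2 bounds the first term, (12) the next two, and Lemma 4 the last. Taking the supremum over $\phi$ yields

$$\chi^2(\pi^{(n)}\|\pi)^{1/2}\le C\big(\vartheta+\sigma^2+\delta\sqrt d\big).$$

This is at most $\varepsilon$ when $C_0$ is chosen large and then $c_0$ small. ∎

**Proof of Theorem 4:** Take $D=d$ and $u=1$. At step $k$, use $A=\gamma H$ and $\delta=\gamma/k$. As $\gamma\to\infty$, the update tends to

$$y^k=(1-1/k)y^{k-1}+N(0,2I/k).$$

Its output is centered for every start, with covariance $\sum_{k\le n}\frac2k(\frac kn)^2I=(1+\frac1n)I$. This proves the upper bound for every $\mathcal D$.

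Conversely, consider schedules whose errors stay bounded as $\mathcal D\to\infty$. Accuracy of the mean forces $P_n\to0$. By Lemma 1 and (3),

$$\operatorname{Cov}(x^n)\succeq(1+1/n-o(1))H^{-1}.$$

The lower bound follows from $W_2\ge\sqrt{\operatorname{tr}\operatorname{Cov}(x^n)}-\sqrt{\operatorname{tr}H^{-1}}$. ∎

It remains to prove the supporting lemmas.

**Lemma 1.** Formula (2) holds. Both (2) and (3) also hold for any schedule of frictions and step sizes, with

$$a_k=H^{1/2}J^TM_n\cdots M_{n-k+2}R_{n-k+1}H^{1/2},$$

where $M_i,R_i$ are the matrices of step $i$.

**Proof:** Let $U=\operatorname{diag}(0,uI)$. With $f=0$ and $v_0\sim N(0,uI)$, the velocity is stationary, and $\mathbb E[v_tv_s^T]=ue^{-A|t-s|}$. Integrating this covariance from $x_0=0$ gives

$$FUF^T+\Gamma=U+JR^T+RJ^T .$$

Since $FJ=J$, we have $MJ=J-RH$. The equilibrium covariance $\Sigma=JH^{-1}J^T+U$ therefore satisfies

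$$\begin{aligned}M\Sigma M^T+\Gamma&=(J-RH)H^{-1}(J-RH)^T+FUF^T+\Gamma\\&=\Sigma+RHR^T .\end{aligned}$$

The matrix $\Sigma$ does not depend on $A$ or $\delta$. Iterating shows that $\operatorname{Cov}(y^n)=I+E_n$ when $y^0\sim N(0,I)$.

Iterating $MJ=J-RH$ shows that $y^n$ is $P_ny^0$ plus an independent centered Gaussian. Subtracting $P_nP_n^T$ gives (2). The proof of (3) is unchanged. ∎

The remaining lemmas concern (11). Norms and inner products are those of $L^2(\mu)$, with the Frobenius norm for matrices. For a function $\phi$ that is a constant plus a smooth compactly supported function, put $\phi_t=\Phi_t\phi$. Its spatial derivatives are bounded, locally uniformly in $t$. Write

$$X=\nabla_x\phi_t,\qquad Y=\nabla_p\phi_t,\qquad Z=b\nabla_q\phi_t,\qquad W=Z-X .$$

With $\partial=\partial_t-\mathcal L$, differentiating $\partial\phi_t=0$ gives

$$\partial X=-H(Y+Z),\qquad \partial Y=X-Y/b,\qquad \partial Z=-b^2W. \tag{13}$$

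The energy identity is

$$\frac{d}{dt}\|\phi_t\|^2=-\frac2b\|Y\|^2-2\|Z\|^2. \tag{14}$$

**Lemma 2.** If $\phi$ has mean zero, then $\|\phi_t\|\le2e^{-t/(22b)}\|\phi\|$.

**Proof:** Let $\bar\phi$ be the average of $\phi_t$ over $(p,q)$, and let $\mathcal N^2=\|Y\|^2+\|Z\|^2$. The Gaussian Poincaré inequality gives $\|\phi_t-\bar\phi\|\le\mathcal N$.

Solve $\nabla_x^*\nabla_x\psi=\bar\phi$. The Poincaré inequality for $\pi$ and Bochner's identity give

$$\|\nabla\psi\|\le b\|\bar\phi\|,\qquad \|\nabla^2\psi\|\le\|\bar\phi\|.$$

Since $\partial_t\bar\phi=-\nabla_x^*\overline{(Y+Z)}$, we also have $\|\partial_t\nabla\psi\|\le\sqrt2\,\mathcal N$.

Put $\mathcal I=\langle\phi_t,p\cdot\nabla\psi\rangle=\langle Y,\nabla\psi\rangle$. Then $|\mathcal I|\le b\|\phi_t-\bar\phi\|\|\bar\phi\|\le\frac b2\|\phi_t\|^2$. Gaussian integration by parts gives

$$\begin{aligned}\mathcal I'&=\|\bar\phi\|^2-\langle Y+Z,\nabla^2\psi\,p\rangle-\mathcal I/b+\langle Y,\partial_t\nabla\psi\rangle\\&\ge\|\bar\phi\|^2-(1+\sqrt2)\mathcal N\|\bar\phi\|-\sqrt2\,\mathcal N^2\\&\ge\tfrac12\|\bar\phi\|^2-5\mathcal N^2 .\end{aligned}$$

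Thus $\mathcal H=\|\phi_t\|^2-\mathcal I/(5b)$ lies between $0.9\|\phi_t\|^2$ and $1.1\|\phi_t\|^2$. By (14), $\mathcal H'\le-\mathcal H/(11b)$, and the claim follows. ∎

**Lemma 3.** Suppose $\phi$ depends only on $x$ and has mean zero and norm one. There is $t_0\in[b^{-2},2b^{-2}]$ such that

$$\int_0^\infty(\|\phi_t\|+\|Y\|+\|Z\|)\,dt\le Cb,\qquad \int_0^{3/b^2}(\|Y\|+\|Z\|)\,dt\le\frac Cb,$$

$$\int_{t_0}^\infty\|W\|\,dt\le\frac Cb,\qquad \int_{t_0}^\infty\|\mathcal L\phi_t\|\,dt\le Cb^2 .$$

**Proof:** By (14), $\int_0^\infty\|Y\|^2\le b$ and $\int_0^\infty\|Z\|^2\le1$. For the first bound, apply (14) and Cauchy–Schwarz on intervals of length $b$, and sum using Lemma 2.

The field $Y-b^{-2}Z$ vanishes at time zero and satisfies $\partial(Y-b^{-2}Z)=Z-Y/b$. Since $\Phi_t$ is a contraction, Duhamel's formula gives $\|Y-b^{-2}Z\|\le2\sqrt t$. The second bound follows. We may therefore choose $t_0\in[b^{-2},2b^{-2}]$ with $\|Y_{t_0}\|+\|Z_{t_0}\|\le Cb$.

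Let $\theta(t)=3(t/t_0)^2-2(t/t_0)^3$. By (13),

$$\partial(\theta X-b^{-2}\theta'Z)=-\theta H(Y+Z)+(\theta'-b^{-2}\theta'')Z .$$

The field on the left equals zero at time $0$ and $X_{t_0}$ at time $t_0$. The coefficients on the right are at most $Cb^2$, so $\|X_{t_0}\|\le Cb$.

Next, $\partial W=-b^2W+H(Y+Z)$. Thus

$$\|W_t\|\le Cb\,e^{-b^2(t-t_0)}+\int_{t_0}^te^{-b^2(t-s)}\|Y_s+Z_s\|\,ds .$$

This proves the third bound, and also $\int_{t_0}^\infty(\|W\|^2+\|X\|^2)\le C$.

For each $V\in\{X,Y,Z\}$, the energy identity and (13) now give

$$\int_{t_0}^\infty\Big(\frac{\|\nabla_pV\|^2}{b}+b^2\|\nabla_qV\|^2\Big)dt\le\frac12\|V_{t_0}\|^2+\int_{t_0}^\infty\|V\|\|\partial V\|\,dt\le Cb^2 .$$

In terms of weighted divergences,

$$\mathcal L\phi_t=(\nabla_p^*+b\nabla_q^*)X-\nabla_x^*(Y+Z)-b^{-1}\nabla_p^*Y-b\nabla_q^*Z .$$

Each factor of $\mu$ has a potential with Hessian at most $I$. Integration by parts therefore gives $\|\nabla^*V\|^2\le\|V\|^2+\|\nabla V\|^2$ for each of these divergences. Also, $\nabla_x(Y+Z)$ is the transpose of $(\nabla_p+b\nabla_q)X$. Combining these facts,

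$$\int_{t_0}^\infty\|\mathcal L\phi_t\|^2dt\le Cb^3 .$$

The integral of $\|\mathcal L\phi_t\|$ over $[t_0,t_0+b]$ is thus at most $Cb^2$. This norm is nonincreasing, so it is at most $Cb$ at time $t_0+b$. Lemma 2, applied to $\mathcal L\phi_{t_0+b}$, bounds the remaining integral by $Cb^2$. ∎

**Lemma 4.** For $\phi$ as in Lemma 3 and the parameters of Theorem 3,

$$|\mathbb E[\mathcal M\phi(x_T)]|\le C\delta\sqrt d .$$

**Proof:** The parameters satisfy $\delta\le b^{-4}$ and $T\ge3$. We also have $\|Hw\|\le b\sqrt{2d}$ and $\|g\|^2=\mathbb E\Delta f\le d$.

Apply Itô's formula to $\phi_{T-t}(z_t)$ and use the Itô isometry. Inserting the integral formula for $e_t$ and reversing the time variables gives

$$\mathbb E[\mathcal M\phi(x_T)]=\int_0^T\mathbb E\big[e_t\cdot(Y+Z)_{T-t}(z_t)\big]dt=\int_0^T\!\!\int_{\underline t}^t\langle Hw,\Phi_{t-s}(Y+Z)_s\rangle\,ds\,dt .$$

Let $t_1\le3b^{-2}$ be the first multiple of $\delta$ not below $t_0$. By Lemma 3, the range $t\le t_1$ contributes at most $C\delta\sqrt d$.

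For $t>t_1$, replace $\Phi_{t-s}(Y+Z)_s$ by $(Y+Z)_t$. By Duhamel's formula and Lemma 3, the total error is at most

$$\delta^2\|Hw\|\int_{t_0}^\infty\|X-Y/b-b^2W\|\,dt\le C\delta^2b^2\sqrt d .$$

We are left with $\int_{t_1}^T(t-\underline t)j(t)\,dt$, where

$$j(t)=\langle Hw,Y+Z\rangle=\langle w^THw-(1+b^2)\operatorname{tr}H,\ \phi_t\rangle .$$

Here $|j'|\le Cb^2\sqrt d\,\|\mathcal L\phi_t\|$. Replacing $t-\underline t$ by its mean $\delta/2$ therefore costs at most $C\delta^2b^4\sqrt d\le C\delta\sqrt d$. It remains to show that $|\int_{t_1}^Tj|\le C\sqrt d$.

Using $\mathcal L^*g=-Hw$, equations (13), and Gaussian integration by parts, we find

$$\begin{aligned}\frac d{dt}\langle g,X+Y\rangle&=-\langle Hw,X+Y\rangle+\langle g,X-Y/b\rangle-\langle Hg,Y+Z\rangle,\\ \frac d{dt}\langle\tfrac12|g|^2,\phi_t\rangle&=-\langle Hg,Y+Z\rangle,\\ \frac d{dt}\langle f+\tfrac12|p|^2,\phi_t\rangle&=-\langle g,Z\rangle-b^{-1}\langle|p|^2-d,\phi_t\rangle .\end{aligned}$$

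Add the first and third identities and subtract the second. With

$$h=\nabla_x^*g+g\cdot p-\tfrac12|g|^2+f+\tfrac12|p|^2,$$

the result is

$$j=-\frac d{dt}\langle h,\phi_t\rangle-\frac1b\langle|p|^2-d+g\cdot p,\phi_t\rangle+\langle Hw-g,W\rangle. \tag{15}$$

Each term of $h$ has variance at most $2d$. For $\nabla_x^*g$, use the divergence bound in the proof of Lemma 3. The Brascamp–Lieb inequality gives $\operatorname{Var}(\frac12|g|^2)\le\mathbb E[g^THg]\le d$. The bound $\operatorname{Var}_\pi f\le d$ holds for every log-concave density [20, Theorem 2.3]. The two terms involving $p$ are computed directly.

The first term of (15) thus integrates to at most $C\sqrt d$ in absolute value. By Lemma 3, so do the other two. ∎

## 4. Conclusion

Without a restriction on the oscillation of the Hessian, no fixed friction matrix reduces the exponent of the condition number below $1/2$, however many auxiliary velocities it uses. From warm starts, with $\kappa\ge2$, $\varepsilon<1/100$ and $\varepsilon\log(1/\varepsilon)\le\kappa^{-2}$, the optimal number of steps in total variation is $\sqrt{\kappa d}\,\varepsilon^{-1}\log(1/\varepsilon)$ up to universal constants. One auxiliary velocity per coordinate attains it.

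We have not proved a matching upper bound at coarser accuracy or from a cold start. In particular, the Wasserstein bounds of Theorems 2 and 3 have the same exponent but cover different accuracies and starts. For time-varying frictions, Theorem 4 rules out any improvement of the $1/n$ error when the start may be far away, but the optimal dependence on $\kappa$ remains open.
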